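# A DETERMINANTAL LAW FOR OPTIMAL CONTROL PROBLEMS WITH A SAMPLED STATE CONSTRAINT

Claude

*Autonomous unpublished manuscript*

## Abstract

The *extra term* in second-order conditions for state-constrained problems is absent when the constraint is imposed at only finitely many times. We determine what replaces it as these times become dense. We consider a nondegenerate extremal with one regular state constraint of order at least two, an inactive control constraint, strict complementarity and the strengthened Legendre condition. The contact set may contain arcs and infinitely many quadratic touch points. On equidistributed quasi-uniform meshes, the nearby stationary points of the sampled problems have a limit law. When they are classified by the touch points carrying two active mesh points, their intensity is the total variation of a signed determinantal measure whose kernel is built from the extra term. If the second-order condition holds strictly with the extra term of the touch points, then several local minima occur with positive limiting probability exactly when the condition fails without that term.

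## 1. Introduction

Let (OCP) denote the problem of minimizing

$$\int_0^T\Phi(t,x(t),u(t))\,dt \tag{1.1}$$

over $x\in W^n_{1,1}([0,T])$ and $u\in L^r_\infty([0,T])$, subject to

$$\dot x=\varphi(t,x,u),\quad u(t)\in C\quad\text{a.e.},\qquad x(0)=x^0,\quad x(T)=x^1, \tag{1.2}$$

$$S(t,x(t))\le0\quad\text{for all }t\in[0,T], \tag{1.3}$$

where $S$ is real valued. For a discrete set $\Delta\subset\mathbb R$, the *sampled problem* $(\mathrm{OCP}_\Delta)$ is obtained by requiring (1.3) only on $\Delta\cap[0,T]$. The differential equation is not discretized.

Kawasaki [10] discovered the *envelope-like effect* of infinitely many inequality constraints, and Maruyama [12] carried it over to (OCP). His necessary condition adds an extra term $2\int E\,d\Psi^*$ to the second derivative $Q$ of the Lagrange function. Further conditions of this kind are due to Páles and Zeidan [13], and Bonnans and Hermant [1] obtained matching sufficient conditions when there are finitely many junction points. Maruyama also points out that the extra term disappears for finitely many constraints [12, Remark 4.1 and section 5]. So it is absent from every sampled problem, although it may be the only reason why a control is optimal for (OCP). We ask what becomes of it as the mesh is refined.

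Convergence rates for discretized problems are known; see Dontchev and Hager [4] for first-order state constraints under a coercivity condition, and Still [15] for semi-infinite programs. The work closest to our question is geometric. Domokos, Lángi and Szabó [3] showed that an equilibrium of a smooth plane curve or convex surface breaks into a "flock" of equilibria of a fine polyhedral approximation, and they expressed the mean size of the flock by the curvatures. Our case of one touch point is the analogue of their theorem on curves. A control problem can have boundary arcs and infinitely many interacting touch points [14], and we know of no published description of the sampled problems in that generality.

Our results hold near an extremal satisfying (A1)–(A4) below, for quasi-uniform meshes. Near each touch point, a stationary point of the sampled problem has one or two active mesh points. Let $D$ be the set of touch points with two. Let $\mathcal E$ be the part of the extra term carried by the touch points, and $M$ the symmetric matrix that represents $\mathcal E$ relative to $Q+\mathcal E$. We prove that there is a finite signed measure $\mathbf P$ with

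$$\mathbf P\{D\supset F\}=\det (M_{ij})_{i,j\in F}\quad\text{for all finite }F, \tag{1.4}$$

and that on equidistributed meshes the sets $D$ of the stationary points have a limit law of intensity $|\mathbf P|$. If $Q\ge0$ on the critical directions, then $\mathbf P$ is a determinantal probability measure in the sense of [11]. If $Q+\mathcal E$ is positive but $Q$ takes a negative value, the minimum splits, and we give a sharp spectral bound for the mean number of local minima. We also characterize the extremals, optimal or not, near which the limit law has local minima with positive probability.

Section 2 reduces the sampled problem to finitely many variables. Section 3 characterizes its stationary points by a limit system. Section 4 contains the main results (Theorems 4.1 and 4.2) and an example.

## 2. Reduction of the Sampled Problem to Finitely Many Variables

Fix a feasible pair $(x_0,u_0)$. For $u$ near $u_0$ in $L_\infty$, let $x_u$ be the trajectory starting at $x^0$ and $J(u)$ the cost. Put

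$$e(u)=x_u(T)-x^1,\quad G(u)(t)=S(t,x_u(t)),\quad g=-G(u_0),\quad y_v=DG(u_0)v,\quad Z=\{g=0\}.$$

A multiplier is a pair $\lambda=(\pi,\nu)$ of a vector and a nonnegative measure. The Lagrange function is $L(u,\lambda)=J(u)+\pi\cdot e(u)+\int G(u)\,d\nu$. We write $|\lambda|$ for the norm in the dual of $\mathbb R^n\times C^1([0,T])$. For nonnegative measures this norm metrizes weak convergence, and bounded sets are relatively compact.

Let $\tau_i$ $(i\in I)$ be the isolated points of $Z$, called *touch points*, and let $Z'$ be the rest of $Z$. We assume the following throughout.

**(A1)** For some $q\ge2$, the functions $S^0=S$ and $S^{j+1}=S^j_t+S^j_x\varphi$ are of class $C^1$ and independent of $u$ up to $S^{q-1}$. The functions $\Phi,\varphi,S^0,\dots,S^q$ and their derivatives in $(x,u)$ up to order three are continuous.

**(A2)** The control $u_0$ is continuous with values in $\operatorname{int}C$, and $\emptyset\ne Z\subset(0,T)$. For some neighbourhood $U$ of $Z$, a finite union of compact intervals, the operator $\Gamma(u)v=(De(u)v,\,DG(u)v|_U)$ at $u=u_0$ maps $L_2$ onto $\mathbb R^n\times H^q(U)$.

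**(A3)** There is $\lambda_0=(\pi_0,\Psi)$ with $DL(u_0,\lambda_0)=0$ and $\operatorname{supp}\Psi=Z$. The Hamiltonian satisfies $H_{uu}[t]\ge\alpha>0$, and $a_i=g''(\tau_i)>0$ for all $i\in I$.

Put $Q=D^2L(u_0,\lambda_0)$, write $Q(v)$ for $Q(v,v)$, and define

$$\mathcal K=\{v\in L_2\mid De(u_0)v=0,\ y_v=0\text{ on }Z\},\qquad p_i(v)=y_v'(\tau_i)/a_i,\qquad m_i=a_i\Psi(\{\tau_i\}),$$

$$\mathcal E(v)=\sum_{i\in I}m_ip_i(v)^2,\qquad V=\{v\in\mathcal K\mid\mathcal E(v)<\infty\},\qquad \mathcal K_D=\{v\in\mathcal K\mid p_i(v)=0\text{ for }i\in D\}.$$

Note that $\sum m_i<\infty$. The space $V$ is a Hilbert space with squared norm $\|v\|_2^2+\mathcal E(v)$. Kawasaki's function has the value $E(\tau_i)=y_v'(\tau_i)^2/2a_i$, so $\mathcal E$ is exactly the contribution of the touch points to the extra term of [12].

**(A4)** The bilinear form $Q+\mathcal E$ is nondegenerate on $V$.

We do not assume that $u_0$ is optimal.

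REMARK 2.1. The assumptions allow every nonempty compact $Z\subset(0,T)$ and every $\Psi$ with support $Z$. Take $\dot x_1=x_2$, $\dot x_2=u$, $x^0=x^1=0$, $u_0=0$, $S=x_1-g(t)$ with a suitable $g\in C^2$, and $\Phi=u^2/2-u\int_t^T(s-t)\,d\Psi(s)$.

The following facts hold near $u_0$ in $L_\infty$, for bounded multipliers. They come from Gronwall's lemma and the identities $G(u)^{(j)}=S^j(t,x_u,u)$.

**(F1)** The derivatives of orders one, two and three of $J$, $e$ and $G$, the last with values in $C^1$, are bounded by $c\|v\|_1$, $c\|v\|_2\|z\|_2$ and $c\|v\|_2\|z\|_2\|w\|_\infty$, respectively. Hence, in the norm of bilinear forms on $L_2$,

$$\|D^2L(u,\lambda)-Q\|\le c(\|u-u_0\|_\infty+|\lambda-\lambda_0|). \tag{2.1}$$

The map $v\mapsto y_v$ is compact from $L_2$ to $C^1$. Thus, if $u_k,u_k'\to u_0$ in $L_\infty$ and $(u_k-u_k')/\varepsilon_k\rightharpoonup w$ in $L_2$, then $(G(u_k)-G(u_k'))/\varepsilon_k\to y_w$ in $C^1$.

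**(F2)** As $u\to u_0$, we have $G(u)''\to-g''$ in $L_\infty$ and $\Gamma(u)\to\Gamma(u_0)$ in operator norm.

**(F3)** $D^2L(u,\lambda)$ is the sum of the multiplication by $H_{uu}$ and an integral operator with uniformly bounded kernel.

By (F3), $Q$ is weakly lower semicontinuous, and $\liminf Q(v_k)\ge\alpha$ for every weakly null sequence of unit vectors. Let $R:L_2\to\mathbb R^d$ be $\sqrt d$ times the vector of the first $d$ coefficients in a trigonometric basis. For large $d$,

$$Q^+(v):=Q(v)+|Rv|^2\ge(\alpha/2)\|v\|_2^2\quad\text{for all }v\in L_2, \tag{2.2}$$

since unit vectors violating (2.2) would tend weakly to zero as $d\to\infty$. Fix such an $R$. Then $Q+\mathcal E$ is a finite-rank perturbation of a coercive form on $V$, so it is invertible by (A4).

DEFINITION 2.1. Let $b_j\in V$ satisfy $(Q+\mathcal E)(b_j,z)=\sqrt{m_j}\,p_j(z)$ for all $z\in V$. The *kernel* $M$ is the symmetric matrix $M_{ij}=\sqrt{m_i}\,p_i(b_j)$. Its principal submatrices are denoted by $M_F$.

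Let $\mathcal K_0$ be the set of $v\in\mathcal K$ such that $y_v$ vanishes near $Z'$. The next lemma is the elementary one-dimensional case of spectral synthesis (compare [9]).

LEMMA 2.1. *The space $\mathcal K_0$ is dense in $V$, and $\mathcal K_0\cap\mathcal K_D$ is $L_2$-dense in $\mathcal K_D$ for every $D\subset I$.*

PROOF. Let $v\in\mathcal K$ and $y=y_v$. By Rolle's theorem, $y,\dots,y^{(q-1)}$ vanish on $Z'$, so $y^{(q)}=0$ a.e. on $Z'$. Let $O_\varepsilon$ be the $3\varepsilon$-neighbourhood of $Z'$. Taylor's formula at the nearest point of $Z'$ and Young's inequality give

$$\|y^{(j)}\|_{L_2(O_\varepsilon)}\le c\,\varepsilon^{q-j}\|y^{(q)}\|_{L_2(O_\varepsilon)}.$$

Choose a smooth $\chi_\varepsilon$ with values in $[0,1]$, equal to $0$ near $Z'$ and to $1$ outside $O_\varepsilon$, with $|\chi_\varepsilon^{(j)}|\le c\varepsilon^{-j}$. Then $\chi_\varepsilon y\to y$ in $H^q(U)$. A bounded right inverse of $\Gamma(u_0)$ gives $v_\varepsilon\in\mathcal K_0$ with $v_\varepsilon\to v$ in $L_2$ and $p_i(v_\varepsilon)=\chi_\varepsilon(\tau_i)p_i(v)$. Both assertions follow, the first by dominated convergence. $\square$

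DEFINITION 2.2. Fix $\beta\in(0,1)$. Let $\mathcal L$ be the compact metrizable space of sets $\{s_j\}_{j\in\mathbb Z}$ with $\beta\le s_{j+1}-s_j\le1$, where convergence means that each point converges after a suitable numbering. A *mesh of size $h$* is a set $\Delta$ with $\Delta/h\in\mathcal L$. Its *profile* is $((\Delta-\tau_i)/h)_{i\in I}\in\mathcal L^I$.

A feasible $u$ is a *stationary point* of $(\mathrm{OCP}_\Delta)$ if $DL(u,\lambda)=0$ for some $\lambda$ with $\nu$ supported on the active mesh points. Local minima are understood in the $L_\infty$ sense.

Let $(\mathrm{OCP}_{\Delta,\eta})$ be the sampled problem with the convexified cost

$$J_\eta(u)=J(u)+\tfrac12|R(u-u_0)-\eta|^2,\qquad\eta\in\mathbb R^d,$$

and let $L_\eta$ be its Lagrange function.

LEMMA 2.2. *There are a closed $L_\infty$-ball $B$ about $u_0$ and $\delta>0$ such that the following hold for $h,|\eta|<\delta$.*

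(i) *$(\mathrm{OCP}_{\Delta,\eta})$ has exactly one stationary point $u_\Delta(\eta)$ in $B$. It is interior to $B$ and minimizes $J_\eta$ over the feasible part of $B$. As $(h,\eta)\to0$, it tends to $u_0$ in $L_\infty$ and its multipliers tend to $\lambda_0$.*

(ii) *$\|u_\Delta(\eta)-u_\Delta(\eta')\|_2\le c|\eta-\eta'|$. The value $W_\Delta(\eta)=J_\eta(u_\Delta(\eta))$ is of class $C^1$, with $\nabla W_\Delta(\eta)=\eta-R(u_\Delta(\eta)-u_0)$.*

(iii) *The map $u_\Delta$ is a bijection from the critical points of $W_\Delta$ onto the stationary points $u\in B$ of $(\mathrm{OCP}_\Delta)$ with $|R(u-u_0)|<\delta$. Local minima correspond to local minima.*

PROOF. By (2.1) and (2.2), choose $B$ and $\rho>0$ so that $D^2L_\eta(u,\lambda)\ge\alpha/4$ for $u\in B$ and $|\lambda-\lambda_0|\le\rho$. We may also assume that, on $B$, the control constraint is inactive and $G(u)<0$ outside $U$.

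Suppose that $u_k\to u_0$ and $\eta_k\to0$, and that $(\theta_k,\lambda_k)$ are Fritz John multipliers of $u_k$ for some meshes, with $\theta_k+|\lambda_k|=1$. By (A2), every limit point satisfies $\lambda=\theta\lambda_0$. Hence $\theta>0$ and $\lambda_k/\theta_k\to\lambda_0$. After shrinking $B$ and $\delta$, we may therefore assume that local minima in $B$ are stationary and that all their multipliers, as well as those of any stationary point in $B$, lie within $\rho$ of $\lambda_0$. Strong convexity of $L_\eta(\cdot,\lambda)$ then gives, for a stationary $u\in B$ and any feasible $u'\in B$,

$$J_\eta(u')\ge L_\eta(u',\lambda)\ge J_\eta(u)+(\alpha/8)\|u'-u\|_2^2. \tag{2.3}$$

This proves uniqueness and minimality.

The multiplication part of $D^2L_\eta$ is at least $\alpha/4$ a.e., because the remaining part is compact. Integrating (F3) along a segment and using (F1), we obtain the following. If $u,u'\in B$, if $\lambda,\lambda'$ lie within $\rho$ of $\lambda_0$, and if $(\nabla L_\eta(u,\lambda)-\nabla L_{\eta'}(u',\lambda'))(t)\cdot(u-u')(t)\le0$ a.e., then

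$$\|u-u'\|_\infty\le c(\|u-u'\|_2+|\lambda-\lambda'|+|\eta-\eta'|). \tag{2.4}$$

For existence, let $\mathcal M$ be the compact convex set of multipliers supported on $\Delta\cap U$ with $|\lambda-\lambda_0|\le\rho$. It contains the multiplier $\lambda_\Delta$ obtained from $\lambda_0$ by moving all mass to nearest mesh points. On the weakly compact set $B\subset L_2$, the function $L_\eta$ is convex and continuous in $u$, and it is affine in $\lambda$. So it has a saddle point $(u,\lambda)$ on $B\times\mathcal M$ [5, chapter VI]. As $(h,\eta)\to0$,

$$J(u_0)+(\alpha/8)\|u-u_0\|_2^2-o(1)\le L_\eta(u,\lambda_\Delta)\le L_\eta(u_0,\lambda)\le J(u_0)+|\eta|^2/2 .$$

Hence $u\to u_0$ in $L_2$. If $\bar\lambda$ is a limit point of $\lambda$, then $u_0$ minimizes $L_0(\cdot,\bar\lambda)$ on $B$, so $\bar\lambda=\lambda_0$ by (A2). Minimality on $B$ gives $\nabla L_\eta(u,\lambda)(t)\cdot(u-u_0)(t)\le0$ a.e., and (2.4) shows that $u\to u_0$ in $L_\infty$. For small $\delta$ both artificial bounds are inactive, so $u$ is feasible and stationary. This proves (i).

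Adding (2.3) for $\eta$ and $\eta'$ gives the Lipschitz estimate. The concave function $W_\Delta(\eta)-|\eta|^2/2$ has the continuous supergradient $-R(u_\Delta(\eta)-u_0)$, which proves (ii).

A point $u$ is stationary for $J$ if and only if it is stationary for $J_\eta$ with $\eta=R(u-u_0)$. This gives the bijection in (iii). Applying (2.4) along convergent subsequences of multipliers shows that $u_\Delta$ is continuous into $L_\infty$. The statement on local minima now follows from the inequalities $W_\Delta(\eta')\ge J(u_\Delta(\eta'))$ and $J(u')\ge W_\Delta(R(u'-u_0))$ for feasible $u'$, which are equalities at a stationary point. $\square$

In what follows, $\Delta_k$ are meshes of sizes $h_k\to0$. We put $u_k=u_{\Delta_k}(\eta_k)$ with $\eta_k\to0$, and $(\pi_k,\nu_k)$ is a multiplier of $u_k$.

LEMMA 2.3. *Let $u_k'=u_{\Delta_k}(\eta_k')$ with $\eta_k'\to0$ and multiplier $\lambda_k'$, or else let $(u_k',\lambda_k',\eta_k')=(u_0,\lambda_0,0)$. Put $\delta_k=u_k-u_k'$, $\omega_k=\eta_k-\eta_k'$ and $\rho_k=\|\delta_k\|_2+|\omega_k|$. Then $\nu_k-\nu_k'=O(\rho_k)$ in $H^q(U)^*$, and*

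$$Q^+(\delta_k,z)-\omega_k\cdot Rz+\int y_z\,d(\nu_k-\nu_k')=o(\rho_k)\qquad(z\in\mathcal K), \tag{2.5}$$

$$Q^+(\delta_k)-\omega_k\cdot R\delta_k-\int G(u_k')\,d\nu_k-\int G(u_k)\,d\nu_k'=o(\|\delta_k\|_2^2). \tag{2.6}$$

*If $\delta_k/\varepsilon_k\rightharpoonup w$, where $\varepsilon_k\ge h_k$ in the second case, then $w\in\mathcal K$.*

PROOF. Subtracting the two stationarity equations and using (2.1), we get

$$\Gamma(u_k')^*(\lambda_k-\lambda_k')=-Q^+(\delta_k,\cdot)+\omega_k\cdot R+o(\|\delta_k\|_2).$$

By (A2) and (F2), the operators $\Gamma(u_k')^*$ are uniformly bounded below and tend to $\Gamma(u_0)^*$. This gives the first assertion and (2.5). For (2.6), add the Taylor expansions of $L_{\eta_k}(\cdot,\lambda_k)$ at $u_k$ and of $L_{\eta_k'}(\cdot,\lambda_k')$ at $u_k'$, each evaluated at the other point.

Clearly $De(u_0)w=0$. Every $t\in Z=\operatorname{supp}\Psi$ is a limit of points of $\operatorname{supp}\nu_k$, at which $G(u_k)-G(u_k')\ge0$. Hence $y_w(t)\ge0$. In the first case the opposite inequality follows by symmetry. In the second it follows from

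$$G(u_k)\le ch_k^2\quad\text{on }Z, \tag{2.7}$$

which holds because $G(u_k)\le0$ on the mesh and $G(u_k)''$ is bounded. $\square$

## 3. Characterization of the Stationary Points on Fine Meshes

Choose disjoint compact intervals $U_i\subset U$, with $\tau_i$ interior to $U_i$, such that $U_i\cap Z=\{\tau_i\}$ and $g''>0$ on $U_i$. The *type* $D(u)$ of a stationary point $u$ is the set of $i$ for which $U_i$ contains exactly two active mesh points.

For $\Lambda_i\in\mathcal L$ put

$$\ell_{\Lambda_i}(p)=\max_{s\in\Lambda_i}(ps-s^2/2)=\tfrac12p^2-\tfrac12\operatorname{dist}(p,\Lambda_i)^2 .$$

The graph $\Sigma(\Lambda_i)$ of its subdifferential is a staircase. It consists of the pairs $(p,\xi)$ with $\xi$ in the convex hull of the points of $\Lambda_i$ nearest to $p$. On it, $|p-\xi|\le1/2$.

DEFINITION 3.1. A solution of the *limit system* for $\Lambda\in\mathcal L^I$ is a pair $(v,\xi)\in V\times\mathbb R^I$ with $(p_i(v),\xi_i)\in\Sigma(\Lambda_i)$ for all $i$ and

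$$Q(v,z)+\sum_i m_i\xi_ip_i(z)=0\quad\text{for all }z\in V. \tag{3.1}$$

Its *type* is $D=\{i\mid\xi_i\notin\Lambda_i\}$. It is *regular* if no $(p_i(v),\xi_i)$ is a corner of the staircase, and *nondegenerate* if in addition $Q$ is nondegenerate on $\mathcal K_D$.

Let $F\subset I$ be finite and $X=(\zeta,\sigma)\in\mathbb R^d\times\mathbb R^F$, with $\sigma_i=0$ for $i\notin F$. We use the same terms for the system in which (3.1) is replaced by

$$Q^+(v,z)+\sum_i m_i(\xi_i-\sigma_i)p_i(z)=\zeta\cdot Rz\quad\text{for all }z\in V. \tag{3.2}$$

LEMMA 3.1. *The system (3.2) has a unique solution. The element $v\in L_2$ and each $\xi_i$ are continuous in $(\Lambda,X)$ and Lipschitz in $X$, uniformly in $\Lambda$.*

PROOF. Put $\mathcal J_\Lambda(v)=\frac12Q(v)+\sum m_i\ell_{\Lambda_i}(p_i(v))$. The system is the optimality condition for

$$\mathcal J_\Lambda(v)+\tfrac12|Rv-\zeta|^2-\sum m_i\sigma_ip_i(v).$$

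This functional is convex, continuous and coercive on $V$, and strongly convex in the $L_2$-norm. It depends continuously on $(\Lambda,X)$, uniformly on bounded subsets of $V$, because $\sum m_i<\infty$. Hence $v$ exists, is unique and is continuous. For two values of $X$, monotonicity of the staircases gives

$$Q^+(v-v')\le(\zeta-\zeta')\cdot R(v-v')+\sum_{i\in F} m_i(\sigma_i-\sigma_i')p_i(v-v'), \tag{3.3}$$

so $v$ is Lipschitz. By (A2) there is $z_i\in\mathcal K_0$ with $p_j(z_i)=\delta_{ij}$. Testing (3.2) with $z_i$ expresses $\xi_i$ through $v$ and $X$. $\square$

For $\sigma=0$, let $W_\Lambda(\zeta)$ be the minimum value in this proof. It is continuous in $(\Lambda,\zeta)$, and its gradient is $f_\Lambda(\zeta)=\zeta-Rv$. The zeros of $f_\Lambda$ correspond bijectively to the solutions of (3.1).

For $D\subset I$, define the symmetric matrix $A_D$ by

$$\zeta\cdot A_D\zeta=\min_{w\in\mathcal K_D}\{Q(w)+|Rw-\zeta|^2\}.$$

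Thus $A_D\zeta=\zeta-Rw$, where $w\in\mathcal K_D$ solves $Q^+(w,z)=\zeta\cdot Rz$ for all $z\in\mathcal K_D$. The matrices $A_D$ and the forms $Q|_{\mathcal K_D}$ are the two Schur complements of one quadratic form. So $A_D$ is nonsingular, positive definite or positive semidefinite exactly when $Q$ has that property on $\mathcal K_D$.

Moreover $A_\emptyset\le A_D\le1$. If finite sets $F$ increase to $I$, then $A_{D\cap F}$ increases to $A_D$, since projections onto decreasing closed subspaces converge strongly. In particular $A_D$ is a Borel function on $2^I$.

LEMMA 3.2. *Let $h_k\le\varepsilon_k\to0$, $h_k/\varepsilon_k\to\theta$, $\eta_k/\varepsilon_k\to\zeta$ and $v_k=(u_k-u_0)/\varepsilon_k\rightharpoonup v$. Then $v\in V$. Along a subsequence, the barycentre of $\nu_k|_{U_i}$ in the variable $s=(t-\tau_i)/\varepsilon_k$ tends to some $\xi_i$ with $|\xi_i-p_i(v)|\le\theta$, for every $i$. Equation (3.2) holds with $\sigma=0$, and along this subsequence*

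$$\limsup Q^+(v_k)-\zeta\cdot Rv\le c\theta^2. \tag{3.4}$$

PROOF. We have $v\in\mathcal K$ by Lemma 2.3. Fix $i$ and write $p_i=p_i(v)$. By (F1), uniformly for bounded $s$,

$$G(u_k)(\tau_i+\varepsilon_ks)-G(u_k)(\tau_i)=\varepsilon_k^2\{a_i(p_is-s^2/2)+o(1)\}. \tag{3.5}$$

By (F2), $G(u_k)$ is strictly concave on $U_i$ for large $k$. Its maximum point is $\tau_i+\varepsilon_k(p_i+o(1))$. The active mesh points in $U_i$ maximize $G(u_k)$ over the mesh, so they are among the two mesh points enclosing the maximum point. Since $\nu_k(U_i)\to\Psi(\{\tau_i\})>0$, a diagonal argument gives the $\xi_i$.

At an active point $t=\tau_i+\varepsilon_ks$, formula (3.5) gives $g(t)-G(u_k)(\tau_i)=\varepsilon_k^2(a_ip_is+o(1))$. Therefore

$$\varepsilon_k^{-2}\Big\{\int_{U_i}g\,d\nu_k-\Psi(\{\tau_i\})G(u_k)(\tau_i)\Big\}\to m_ip_i\xi_i .$$

Insert this in (2.6) for the indices in a finite set $F$, and use $g\ge0$ and (2.7) elsewhere. We obtain

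$$\limsup Q^+(v_k)-\zeta\cdot Rv+\sum_{i\in F}m_ip_i\xi_i\le c\theta^2,$$

with $c$ independent of $F$. The choice $F=\emptyset$ gives (3.4). Since $p_i\xi_i\ge(p_i^2-\theta^2)/2$, we also get $v\in V$.

Let $z\in\mathcal K_0$. The supports of $\nu_k$ shrink to $Z$, so a fixed finite family of the $U_i$ accounts for $\int y_z\,d\nu_k$ when $k$ is large. Hence $\varepsilon_k^{-1}\int y_z\,d\nu_k\to\sum m_i\xi_ip_i(z)$. Now (2.5) gives (3.2) on $\mathcal K_0$, and Lemma 2.1 extends it to $V$. $\square$

LEMMA 3.3. *There is a ball $B_0\subset B$ about $u_0$, on which $|R(u-u_0)|<\delta$, such that for small $h$ every stationary point $u\in B_0$ of $(\mathrm{OCP}_\Delta)$ satisfies $\|u-u_0\|_2\le ch$.*

PROOF. Otherwise there are stationary points $u_k\to u_0$ in $L_\infty$ with $\varepsilon_k=\|u_k-u_0\|_2$ and $h_k/\varepsilon_k\to0$. Apply Lemma 3.2 to a subsequence, with $\eta_k=R(u_k-u_0)$, $\theta=0$ and $\zeta=Rv$. Equation (3.2) becomes $(Q+\mathcal E)(v,\cdot)=0$, so $v=0$ by (A4). Then (3.4) contradicts (2.2). $\square$

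From now on, stationary points and local minima of $(\mathrm{OCP}_\Delta)$ are counted in $B_0$.

LEMMA 3.4. *Let $u_k'=u_{\Delta_k}(\eta_k')$ with $\eta_k\ne\eta_k'\to0$. Suppose that, for each $i$ and large $k$, the points $u_k$ and $u_k'$ have the same active mesh points in $U_i$, two if $i\in D$ and one otherwise. Then*

$$\nabla W_{\Delta_k}(\eta_k)-\nabla W_{\Delta_k}(\eta_k')=A_D(\eta_k-\eta_k')+o(|\eta_k-\eta_k'|).$$

PROOF. Put $\varepsilon_k=|\eta_k-\eta_k'|$. By Lemmas 2.2 and 2.3, we may assume that $(\eta_k-\eta_k')/\varepsilon_k\to\omega$ and $(u_k-u_k')/\varepsilon_k\rightharpoonup w\in\mathcal K$. For $i\in D$, the function $G(u_k)-G(u_k')$ has two zeros tending to $\tau_i$. Rolle's theorem gives $p_i(w)=0$, so $w\in\mathcal K_D$.

The bound on $\nu_k-\nu_k'$ in Lemma 2.3 shows that its mass and first moment on $U_i$ are $O(\varepsilon_k)$. Let $z\in\mathcal K_0\cap\mathcal K_D$. On the active points in $U_i$, the function $y_z$ agrees with an affine function if $i\in D$, and with a constant if $i\notin D$. In both cases the coefficients tend to zero. Hence $\int y_z\,d(\nu_k-\nu_k')=o(\varepsilon_k)$.

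By (2.5) and Lemma 2.1, $Q^+(w,z)=\omega\cdot Rz$ for all $z\in\mathcal K_D$. Thus $\omega-Rw=A_D\omega$. $\square$

LEMMA 3.5. *Let the profiles of $\Delta_k$ tend to $\Lambda$, and put $f_k(\zeta)=h_k^{-1}\nabla W_{\Delta_k}(h_k\zeta)$. Then $f_k\to f_\Lambda$ locally uniformly.*

*Suppose that the solution of (3.2) at $(\zeta,0)$ is regular of type $D$. Then, for every $\gamma>0$, there is a ball about $\zeta$ on which $f_k-A_D$ has Lipschitz constant at most $\gamma$ for all large $k$. In particular $f_\Lambda'(\zeta)=A_D$.*

PROOF. Let $\zeta_k\to\zeta$ and $\eta_k=h_k\zeta_k$. By (2.2), (2.6) and (2.7), the sequence $(u_k-u_0)/h_k$ is bounded in $L_2$. Apply Lemma 3.2 with $\varepsilon_k=h_k$. By (3.5), the rescaled active points in $U_i$ can accumulate only at the points of $\Lambda_i$ nearest to $p_i(v)$. Hence $(p_i(v),\xi_i)\in\Sigma(\Lambda_i)$, and $(v,\xi)$ is the solution of Lemma 3.1. By uniqueness, the whole sequence converges, and $f_k(\zeta_k)\to f_\Lambda(\zeta)$.

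Suppose that this solution is regular. For $i\notin D$ the nearest point is unique, so for large $k$ exactly one mesh point in $U_i$ is active. For $i\in D$ the barycentre $\xi_i$ lies strictly between the two nearest points, so both corresponding mesh points are active. These active sets are eventually the same for any two sequences $\zeta_k,\zeta_k'\to\zeta$. The Lipschitz assertion therefore follows from Lemma 3.4 by contradiction, and the last assertion follows on letting $k\to\infty$. $\square$

Every $\Lambda\in\mathcal L^I$ is a limit of profiles. To see this, copy longer and longer pieces of more and more of the sets $\tau_i+h\Lambda_i$, and fill the intervals between them with equal steps, as $\beta<1$ permits. So the formula $f_\Lambda'=A_D$ holds at regular points for every $\Lambda$.

We record how (3.2) behaves under translations. Let $b_X\in V$ be the solution of the linear equation

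$$(Q^++\mathcal E)(b_X,z)=\zeta\cdot Rz+\sum_{i\in F}m_i\sigma_ip_i(z)\quad(z\in V),$$

and put $T_X\Lambda=(\Lambda_i-p_i(b_X))_{i\in I}$. Substitution in (3.2) gives

$$v(\Lambda,X+X')=b_X+v(T_X\Lambda,X'),\qquad \xi_i(\Lambda,X+X')=p_i(b_X)+\xi_i(T_X\Lambda,X'). \tag{3.6}$$

Types and regularity are preserved. At $X=0$ the solution is bounded in $V$ uniformly in $\Lambda$, since $|p_i-\xi_i|\le1/2$.

Put $A\zeta=\zeta-Rb_{(\zeta,0)}$, and write $T_\zeta$ for $T_{(\zeta,0)}$. Then

$$f_\Lambda(\zeta+\zeta')=A\zeta+f_{T_\zeta\Lambda}(\zeta'),\qquad f_\Lambda(\zeta)=A\zeta+O(1). \tag{3.7}$$

The matrix $A$ is nonsingular by (A4). If $Q+\mathcal E$ is positive definite, then so is $A$, because $\zeta\cdot A\zeta=\min_{b\in V}\{(Q+\mathcal E)(b)+|Rb-\zeta|^2\}$. In that case $W_\Lambda$ is coercive.

THEOREM 3.1. *Assume (A1)–(A4). Let the profiles of $\Delta_k$ tend to $\Lambda$, and suppose that all solutions of (3.1) are nondegenerate. Then they are finite in number, and for large $k$ they correspond bijectively to the stationary points of $(\mathrm{OCP}_{\Delta_k})$.*

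*If $u_k$ corresponds to a solution $(v,\xi)$ of type $D$, then $(u_k-u_0)/h_k\rightharpoonup v$ and $D(u_k)\to D$ in $2^I$. For large $k$, the point $u_k$ is a local minimum if and only if $Q$ is positive definite on $\mathcal K_D$.*

PROOF. The zeros of $f_\Lambda$ are bounded by (3.7) and isolated by Lemma 3.5. By Lemmas 2.2 and 3.3, the stationary points correspond to the zeros of $f_k$ in a fixed large ball. These zeros accumulate only at zeros of $f_\Lambda$.

At a zero of $f_\Lambda$, apply Lemma 3.5 with $\gamma<\|A_D^{-1}\|^{-1}$. The contraction principle gives exactly one zero $\zeta_k$ of $f_k$ nearby, and

$$|f_k(\zeta)-A_D(\zeta-\zeta_k)|\le\gamma|\zeta-\zeta_k|.$$

Hence $h_k\zeta_k$ is a local minimum of $W_{\Delta_k}$ if and only if $A_D$ is positive definite. The convergence statements were obtained in the proof of Lemma 3.5. $\square$

## 4. The Determinantal Law and the Number of Local Minima

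DEFINITION 4.1. Consider random meshes $\Delta_k$ with sizes tending to zero, each having finitely many possible traces on $[0,T]$. They are *equidistributed* if their profiles converge in law to a random $\Lambda$ whose law is invariant under all translations $(\Lambda_i)\mapsto(\Lambda_i+s_i)$, $s\in\mathbb R^I$.

REMARK 4.1. There are two basic examples.

(a) Take $\Delta=(T/N)\mathbb Z$, with $N$ uniformly distributed on $\{k+1,\dots,2k\}$. By Weyl's theorem, these meshes are equidistributed when $T$ and the $\tau_i$ are linearly independent over $\mathbb Q$.

(b) Starting from $0$, take independent steps equal to $h$ or $\beta'h$ with probability $1/2$ each, where $\beta'\in[\beta,1)$ is irrational. By the renewal theorem [7, chapter XI], the $\Lambda_i$ are independent stationary renewal sets. No arithmetic condition on the $\tau_i$ is needed.

Put $\mathcal D_+=\{D\subset I\mid Q\text{ is positive definite on }\mathcal K_D\}$.

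THEOREM 4.1. *Assume (A1)–(A4). There is a unique finite signed measure $\mathbf P$ on $2^I$ such that*

$$\mathbf P\{D\supset F\}=\det M_F\quad\text{for every finite }F\subset I, \tag{4.1}$$

*where $\det M_\emptyset=1$. For equidistributed meshes, consider the point process $\sum\delta_{D(u)}$ on $2^I$.*

(i) *Summed over the stationary points, it converges in law to a finite point process with intensity measure $|\mathbf P|$.*

(ii) *Summed over the local minima, it converges in law to a finite point process whose intensity measure is the restriction of $|\mathbf P|$ to $\mathcal D_+$.*

(iii) *If $Q\ge0$ on $\mathcal K$, then $\mathbf P$ is a probability measure. With probability tending to one there is exactly one stationary point $u$, and the law of $D(u)$ tends to $\mathbf P$.*

PROOF. Let $\Lambda$ be the limit profile; by Remark 4.1(b), at least one exists. Let $D(\Lambda)$ be the type of the solution of (3.2) at $X=0$.

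*Step 1. The solution of (3.2) at $X=0$ is almost surely regular.* Fix $i$, and take $F=\{i\}$ and $\zeta=0$. The map $\sigma\mapsto(p_i(v),\xi_i)$ is injective. Indeed, equal values of $p_i(v)$ give equal $v$ by (3.3), and testing with $z_i$ then gives equal values of $\xi_i-\sigma$. Hence a corner occurs for only countably many $\sigma$. By (3.6) and invariance, the probability of a corner does not depend on $\sigma$. By Fubini's theorem it is zero.

*Step 2. For every finite $F$,*

$$\mathbb E\big[1_{F\subset D(\Lambda)}\det A_{D(\Lambda)}\big]=\det A\,\det M_F. \tag{4.2}$$

Consider the Lipschitz map $\Theta(X)=(\zeta-Rv,(\xi_i)_{i\in F})$ of $\mathbb R^d\times\mathbb R^F$ into itself. By Step 1, almost surely, almost every $X$ is a point of differentiability at which the solution is regular. Its type is $D=D(T_X\Lambda)$.

If some $i\in F$ is not in $D$, then $\xi_i$ is locally constant, and $\det\Theta'=0$. If $F\subset D$, then a small change of $\sigma$ is absorbed by the same change of $(\xi_i)_{i\in F}$ and leaves $v$ fixed. In this case $\Theta'$ is block triangular, and its diagonal blocks are $A_D$ and the identity, by Lemma 3.5 and (3.6). Thus

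$$\det\Theta'(X)=1_{F\subset D(T_X\Lambda)}\det A_{D(T_X\Lambda)}. \tag{4.3}$$

By (3.6), $\Theta$ differs by a bounded map from the linear map

$$\bar\Theta X=(\zeta-Rb_X,\,(p_i(b_X))_{i\in F}).$$

So the maps $\Theta(N\,\cdot)/N$ tend uniformly to $\bar\Theta$, with bounded Lipschitz constants. Jacobian determinants converge weakly* under these conditions [2, chapter 8]. Hence the average of $\det\Theta'$ over the cube $[0,N]^{d+|F|}$ tends to $\det\bar\Theta$. Taking expectations and using (4.3) and invariance, we find that the left side of (4.2) equals $\det\bar\Theta$.

The upper left block of $\bar\Theta$ is $A$. Its Schur complement is the map $\sigma\mapsto(p_i(b_X))_{i\in F}$ under the condition $\zeta=Rb_X$. This condition gives $b_X=\sum_{j\in F}\sqrt{m_j}\,\sigma_jb_j$. So the Schur complement is the matrix $(m_i^{-1/2}M_{ij}m_j^{1/2})$, and (4.2) follows.

Now define

$$\mathbf P(\mathcal A)=\mathbb E\big[1_{D(\Lambda)\in\mathcal A}\det A_{D(\Lambda)}\big]\big/\det A. \tag{4.4}$$

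This measure satisfies (4.1). It is determined by (4.1), because the sets $\{D\supset F\}$ are closed under intersection and generate the Borel sets. In particular it depends neither on $R$ nor on the meshes.

*Step 3. Counting the solutions of (3.1).* We use the Kac–Rice argument for a quadratic form perturbed by a stationary field, as in Fyodorov [8]. For a Borel set $\mathcal B\subset\mathcal L^I$, put

$$N(\Lambda,y)=\#\{\zeta\mid f_\Lambda(\zeta)=y,\ T_\zeta\Lambda\in\mathcal B\}.$$

This function is universally measurable. By (3.7), $N(\Lambda,A\zeta)=N(T_\zeta\Lambda,0)$, so $\mathbb EN(\Lambda,y)$ does not depend on $y$. Let $\varrho$ be a probability density on $\mathbb R^d$. The area formula for Lipschitz maps [6, chapter 3], (3.7) and invariance give

$$\begin{aligned}
\mathbb EN(\Lambda,0)&=\mathbb E\int\varrho(f_\Lambda(\zeta))\,|\det f_\Lambda'(\zeta)|\,1_{\mathcal B}(T_\zeta\Lambda)\,d\zeta\\
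&=\mathbb E\Big[1_{\mathcal B}(\Lambda)\,|\det A_{D(\Lambda)}|\int\varrho(A\zeta+f_\Lambda(0))\,d\zeta\Big]\\
&=\mathbb E\big[1_{\mathcal B}(\Lambda)\,|\det A_{D(\Lambda)}|\big]\big/|\det A| .
\end{aligned}$$

First let $\mathcal B$ be the set where the solution at $X=0$ is not regular or $A_{D(\Lambda)}$ is singular. The right side is then zero, so almost surely all solutions of (3.1) are nondegenerate. Next let $\mathcal B=\{D(\Lambda)\in\mathcal A\}$. By (4.4), the mean number of solutions with type in $\mathcal A$ is $|\mathbf P|(\mathcal A)$.

*Step 4.* By Skorokhod's representation theorem, we may assume that the profiles converge almost surely. Theorem 3.1 and Step 3 then prove (i) and (ii).

If $Q\ge0$ on $\mathcal K$, then $Q+\mathcal E$ is positive definite by (A4), so $A>0$ and all $A_D\ge0$. Hence $\mathbf P$ is a probability measure, and the mean number of solutions is one. Since $W_\Lambda$ is coercive, there is always at least one solution. So almost surely there is exactly one, which proves (iii). $\square$

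Let $\mathsf n$ be the number of local minima in the limit law. Its mean is $\bar{\mathsf n}=|\mathbf P|(\mathcal D_+)$. We now describe how it depends on the sign of the second variation, with and without the extra term.

THEOREM 4.2. *Assume (A1)–(A4).*

(i) *$\bar{\mathsf n}>0$ if and only if $Q$ is positive definite on $\mathcal K_I$.*

(ii) *Let $Q+\mathcal E$ be positive definite on $V$. Then $\mathsf n\ge1$ almost surely, and $\bar{\mathsf n}>1$ if and only if $Q$ takes a negative value on $\mathcal K$. The spectrum of $M$ on $\ell^2(I)$ above $1$ consists of finitely many eigenvalues $\kappa_j$, counted with multiplicity, and*

$$1\le\bar{\mathsf n}\le\prod_j\kappa_j. \tag{4.5}$$

(iii) *If $Q$ is positive definite on $\mathcal K$, then every sufficiently fine mesh has exactly one stationary point, and it is a local minimum.*

PROOF. (i) If $Q$ is not positive definite on $\mathcal K_I$, then $\mathcal D_+$ is empty.

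Conversely, take $\Lambda^0$ in the support of the law of $\Lambda$. For each $i$, choose consecutive points $s_i<s_i'$ of $\Lambda_i^0$, let $p_i^0$ be their midpoint, and choose $\xi_i^0\in(s_i,s_i')$. Let $v\in V$ solve

$$(Q+\mathcal E)(v,z)=\sum m_i(p_i^0-\xi_i^0)p_i(z)\quad(z\in V).$$

Translate $\Lambda_i^0$ and $\xi_i^0$ by $p_i(v)-p_i^0$. We obtain a profile $\Lambda'$, still in the support, and a regular solution $(v,\xi)$ of (3.1) of type $I$. Since $A_I>0$, the point $Rv$ is a strict local minimum of $W_{\Lambda'}$.

By continuity, $W_\Lambda$ has a local minimum close to $Rv$ for all $\Lambda$ near $\Lambda'$, an event of positive probability. Almost surely this minimum is nondegenerate, so its type belongs to $\mathcal D_+$.

(ii) Coercivity of $W_\Lambda$ gives $\mathsf n\ge1$. If $Q\ge0$, then $\bar{\mathsf n}=1$ by Theorem 4.1.

Otherwise Lemma 2.1 gives $w\in\mathcal K_0$ with $Q(w)<0$. Scale it so that $|p_i(w)|\le\beta$ for all $i$. The form $Q$ is positive definite on $\mathcal K_I$, so the construction in (i) applies. Choose $\xi_i^0$ within $\gamma$ of $s_i'$ if $p_i(w)>0$, and within $\gamma$ of $s_i$ otherwise. The horizontal steps of the staircase have length at least $\beta$. So (3.1) gives, for small $\gamma$,

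$$\mathcal J_{\Lambda'}(v+w)-\mathcal J_{\Lambda'}(v)\le\tfrac12Q(w)+\gamma\sum m_i|p_i(w)|<0 .$$

Thus the strict local minimum $Rv$ of $W_{\Lambda'}$ is not global. For $\Lambda$ near $\Lambda'$, the function $W_\Lambda$ has a local minimum near $Rv$ and a different global minimum. Hence $\mathsf n\ge2$ with positive probability.

Give $V$ the inner product $Q+\mathcal E$, and put $Pv=(\sqrt{m_i}\,p_i(v))_{i\in I}$. Then $M=PP^*$. On the spectral subspace of $P^*P$ for $(1,\infty)$, the form $Q$ is negative definite. By (2.2), this subspace has dimension at most $d$.

For finite $F$, put $K=M_F^{-1}-1$. Inclusion–exclusion in (4.1) gives

$$\mathbf P\{D\cap F=D'\}=\det M_F\,\det K_{F\setminus D'}. \tag{4.6}$$

For $\gamma\in\mathbb R^F$, the number $\gamma\cdot K\gamma$ is the minimum of $Q(v)+\sum_{i\notin F}m_ip_i(v)^2$ under the condition $(Pv)_F=\gamma$. Hence $K_{F\setminus D'}$ is positive definite when $D'\in\mathcal D_+$. Its determinant is then at most $\det(K^+)_{F\setminus D'}$, where $K^+$ is the positive part of $K$. Summing over $D'$, we get

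$$\mathbf P\{D\cap F\in\mathcal D_+\}\le\det M_F\,\det(1+K^+).$$

The right side is the product of the eigenvalues of $M_F$ exceeding $1$, which is at most $\prod\kappa_j$ by the min–max principle. Since $A_{D\cap F}$ increases to $A_D$, the sets on the left increase to $\mathcal D_+$ as $F$ increases to $I$. On $\mathcal D_+$ we have $\mathbf P=|\mathbf P|$ by (4.4). This proves (4.5).

(iii) Any sequence of meshes with sizes tending to zero has a subsequence with convergent profiles. Along it, Lemma 3.5 and the coercivity of $W_\Lambda$ give a local minimum for large $k$.

Suppose that $u_k\ne u_k'$ are both stationary. By Lemmas 3.3 and 2.2, they tend to $u_0$. By Lemma 2.3, we may assume that $w_k=(u_k-u_k')/\|u_k-u_k'\|_2\rightharpoonup w\in\mathcal K$. Both integrals in (2.6) are nonpositive, and $\omega_k=R\delta_k$. Hence $\limsup Q(w_k)\le0$. This forces $w=0$, and then $\liminf Q(w_k)\ge\alpha$, a contradiction. $\square$

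REMARK 4.2. Suppose that $Q$ is nondegenerate on every $\mathcal K_D$. Then the number of stationary points is bounded over all sufficiently fine meshes, so the expectations converge in Theorem 4.1.

Indeed, by Lemma 3.3 the active points in $U_i$ lie within $c_ih$ of $\tau_i$, so they have boundedly many possible positions. If the number of stationary points were unbounded, the pigeonhole principle and a diagonal argument would give distinct stationary points $u_k,u_k'$ satisfying the hypothesis of Lemma 3.4 for some $D$. That lemma would make $A_D$ singular.

EXAMPLE 4.1. Consider a clamped column pressing against a wall. With $\omega=3\pi/2$ and $\rho\ge0$, the problem is

$$\text{minimize}\quad\frac12\int_{-1}^1(u^2-\omega^2x_2^2)\,dt$$

subject to

$$\dot x_1=x_2,\quad\dot x_2=u,\quad x(\pm1)=0,\quad x_1(t)\le1+\rho t^2/2 .$$

The even function given on $[0,1]$ by

$$x_1(t)=\frac{1+\omega-\omega t+\sin\omega t+\cos\omega t}{2+\omega}$$

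decreases from $1$ to $0$ on that interval. It satisfies the boundary conditions and the equation $x_1^{(4)}+\omega^2\ddot x_1+\Psi=0$. So it is an extremal, with

$$Z=\{0\},\qquad\Psi(\{0\})=\frac{2\omega^3}{2+\omega},\qquad a=\frac{\omega^2}{2+\omega}+\rho .$$

Conditions (A1)–(A3) hold with $q=2$. Here $Q=\int(\ddot y^2-\omega^2\dot y^2)\,dt$ on the clamped functions with $y(0)=0$. Since $\omega<2\pi$, it is positive definite on $\mathcal K_I$. Solving $y^{(4)}+\omega^2\ddot y=0$ on each half shows that its minimum under the condition $\dot y(0)=1$ is $-2\omega/(2+\omega)$. As $\mathcal E=\Psi(\{0\})\dot y(0)^2/a$, condition (A4) holds for $a\ne\omega^2$, and

$$M=\frac{\omega^2}{\omega^2-a}.$$

The limit system reduces to $p=M(p-\xi)$ with $(p,\xi)\in\Sigma(\Lambda)$. Divide $[-1,1]$ into $N$ equal intervals of length $h$, and suppose that $M$ is not an integer. By Theorem 3.1, for large $N$, the local minima correspond to the midpoints of mesh intervals within $|M|h/2$ of $0$. The other stationary points correspond to the mesh points within $|M-1|h/2$ of $0$.

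- For the flat wall $\rho=0$, we have $M=(2+\omega)/(1+\omega)\in(1,2)$. For odd $N$ there is one local minimum. For even $N$ there are two, and $u_0$ itself is a stationary point of the sampled problem that is not a local minimum.
- As $a$ increases to $\omega^2$, the number of local minima grows without bound. On equidistributed meshes $\bar{\mathsf n}=M$, so the upper bound (4.5) is attained.
- For $\omega^2<a<2\omega^2$, we have $M<-1$. The necessary condition of [12, Theorem 4.1] is violated, so $u_0$ is not a local minimum of (OCP). Nevertheless, every sufficiently fine uniform mesh has a local minimum near $u_0$, and these minima converge to $u_0$.

## 5. Conclusion

Under (A1)–(A4), the extra term survives sampling as the kernel $M$ of a determinantal law for the active mesh points. Three nested conditions govern the sampled problems. Positivity of $Q$ on $\mathcal K_I$ is equivalent to the presence of local minima with positive limiting probability. Positivity of $Q+\mathcal E$ on $V$ guarantees a local minimum, which splits with positive limiting probability exactly when the extra term cannot be dropped. Positivity of $Q$ on $\mathcal K$ gives uniqueness on every sufficiently fine mesh.

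Our proofs do not cover first-order state constraints, active control constraints, meshes that are not quasi-uniform, or a simultaneous discretization of the differential equation.
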